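# Doubly Robust Weight Learning for Absorbing MDPs: Minimax Rates and a Sharp Truncation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted off-policy evaluation for absorbing Markov decision processes (MDPs) from $m$ episodes truncated at level $H$. Li, Li and Wu bounded the mean squared error (MSE) of their MWLA algorithm by $C(e^{-2\lambda_0H}+\ln^3m/m)$ plus an approximation error, a bound that requires $H$ to grow with $m$. We give a doubly robust variant for bounded function classes of pseudo-dimension $D$ on general spaces. When the classes contain the Q-function and the occupancy ratio, it attains the minimax MSE, of order $1/m+(D/m)^2+e^{-2\lambda_0H}$, up to logarithms in the middle term only. Moreover, the truncation error disappears once truncation hides at most a fraction $1/(12\bar T)$ of the visits to each state-action pair, where $\bar T$ bounds the expected absorption time. A fixed truncation level then gives an MSE of order $D/m$. This threshold is sharp up to a numerical factor: above $512/\bar T$, no estimator attains the rate $1/m$.

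## 1. Introduction

Off-policy evaluation (OPE) estimates the return of a target policy from data generated by another policy. Marginalized importance sampling does so by reweighting rewards with a ratio of occupancy measures (Liu et al., 2018). Minimax weight learning estimates this ratio with a weight class $\mathcal W$ and a discriminator class $\mathcal Q$ (Uehara et al., 2020).

Many tasks end at a random time, are not discounted, and are logged only up to a fixed length $H$. Li, Li and Wu (2023) modeled them as absorbing MDPs and introduced the MWLA algorithm. Their main result, Theorem 4.1 of that paper, amounts to

$$
\mathrm E(\hat R^{\rm MWLA}-R_{\pi_e})^2\le C\Big(e^{-2\lambda_0H}+\frac{\min\{H,\ln m\}^2\ln m}{m}\Big)+8\min_{w\in\mathcal W}\max_{q\in\mathcal Q}L(w,q)^2. \tag{1.1}
$$

Here $\lambda_0$ is an exponential rate for the absorption time and $L$ is the population error function. The constant $C$ depends on the pseudo-dimensions of the classes and on the sum of their envelope over all state-action pairs, which must be finite. This leaves two questions.

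The first concerns the statistical error: what is its true order, and does the complexity of the classes belong in the leading term? We show that the minimax MSE is of order $1/m+(D/m)^2+e^{-2\lambda_0H}$, up to logarithms in the middle term. The coefficient of $1/m$ is the tabular Cramér–Rao bound. No summable envelope, convexity or Bellman completeness is needed.

The second concerns the truncation error: must episodes be recorded for longer as the sample grows? For MWLA they must, even with a single state. We show that the answer in general is governed by $\eta_H$, the largest fraction of the visits to a state-action pair that occur at time $H$ or later.

- If $\eta_H\le1/(12\bar T)$, our estimator has MSE at most $CD/m$, with no truncation term. Under a condition met by every finite MDP, this holds for all $H$ beyond an explicit level that does not depend on $m$.
- If $\eta_H$ may exceed $512/\bar T$, every estimator converges polynomially more slowly. This is so even when the ratio is known and $\mathcal Q$ has two elements.

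Section 2 sets out the model and Section 3 the algorithm. Section 4 states the upper and lower bounds, Section 5 compares them with earlier work, and Section 6 concludes. All proofs are in the Appendix.

## 2. Basic setting

Let $\mathcal S$ and $\mathcal A$ be Borel spaces, let $\xi\in\mathcal S$ be the absorbing state, and put $\mathcal X=(\mathcal S\setminus\{\xi\})\times\mathcal A$. An episode starts at $s_0\sim\mu$, with $s_0\ne\xi$. A stationary policy draws $a_t$, and $(r_t,s_{t+1})$ is drawn from a kernel $P(\cdot\mid x_t)$, where $x_t=(s_t,a_t)$. The episode ends at $T=\min\{t:s_t=\xi\}$.

The law $\mu$ and the target policy $\pi_e$ are known. The kernel $P$ and the behavior policy $\pi_b$ are not. The model of Li, Li and Wu is the case of countable spaces with $r_t$ and $s_{t+1}$ conditionally independent.

Functions on $\mathcal X$ are set to zero at $\xi$, and $\nu[g]$ is the integral of $g$ against a measure $\nu$. Write

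$$
\mu_e=\mu\otimes\pi_e,\qquad q(s,\pi_e)=\int q(s,a)\,\pi_e(da\mid s),\qquad \mathcal Lq(x)=\mathrm E[q(s',\pi_e)\mid x].
$$

The Q-function is $Q(x)=\mathrm E_{x,\pi_e}\sum_{t<T}r_t$, and the expected return is $R_{\pi_e}=\mu_e[Q]$. The occupancy measures are

$$
d_e[g]=\mathrm E_{\mu,\pi_e}\sum_{t<T}g(x_t),\qquad d_b[g]=\mathrm E_{\mu,\pi_b}\sum_{t<T}g(x_t),\qquad d_H[g]=\mathrm E_{\mu,\pi_b}\sum_{t<T\wedge H}g(x_t).
$$

When $d_e\ll d_b$, the density of $d_e$ with respect to $d_b$ is denoted by $w_\star$. For bounded $g$,

$$
d_e[g]=\mu_e[g]+d_e[\mathcal Lg]. \tag{2.1}
$$

**Assumption 2.1.** $\sup_x\mathrm E_{x,\pi_e}T\le\bar T$, and $\mathrm E_{\mu,\pi_b}e^{\lambda_0T}\le M_0$ for some $\lambda_0>0$.

**Assumption 2.2.** The rewards and all functions in $\mathcal W$ and $\mathcal Q$ are bounded in absolute value by $B\ge1$. Both classes have pseudo-dimension at most $D$, an integer with $1\le D\le m$. Finally, $Q\in\mathcal Q$.

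These conditions follow from those behind (1.1), for $m\ge D$, if the boundedness of rewards there is read almost surely. (Its proof bounds the reward variance by $R_{\max}^2$.) Suprema and minimizers are assumed measurable. Throughout, $C$ denotes constants depending only on $B,\bar T,\lambda_0,M_0$.

The data are $m$ independent episodes of $\pi_b$. We observe the transitions $z_t^i=(x_t^i,r_t^i,s_{t+1}^i)$ for $t<T_i\wedge H$. For a function $\phi$ of a transition, put

$$
\mathsf P_m\phi=\frac1m\sum_{i=1}^m\sum_{t<T_i\wedge H}\phi(z^i_t),\qquad \mathsf P\phi=\mathrm E\,\mathsf P_m\phi,\qquad \|\phi\|_m^2=\mathsf P_m\phi^2,\qquad\|\phi\|^2=\mathsf P\phi^2 .
$$

Two such functions recur:

$$
\Delta_q(z)=r+q(s',\pi_e)-q(x),\qquad \phi_{w,q}(z)=w(x)\{q(s',\pi_e)-q(x)\}.
$$

By the Bellman equation,

$$
\mathsf P(g\Delta_q)=-d_H[g(f-\mathcal Lf)],\qquad f=q-Q. \tag{2.2}
$$

The population and empirical error functions are $L(w,q)=\mu_e[q]-d_b[w(q-\mathcal Lq)]$ and $\hat L_m(w,q)=\mu_e[q]+\mathsf P_m\phi_{w,q}$. By (2.1),

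$$
L_H(w,q):=\mathrm E\hat L_m(w,q)=(d_e-wd_H)[q-\mathcal Lq]. \tag{2.3}
$$

## 3. Doubly robust weight learning for absorbing MDPs (DR-MWLA)

MWLA chooses $\tilde w\in\mathcal W$ to minimize $\sup_{q\in\mathcal Q}|\hat L_m(w,q)|$ and returns $\hat R^{\rm MWLA}=\mathsf P_m(\tilde wr)$.

**Example 3.1.** Take one state and one action, with reward $1$ and survival probability $\gamma$, and let $\mathcal W=\{1\}=\{w_\star\}$. MWLA returns the average of $T_i\wedge H$. Its bias is $-\gamma^H/(1-\gamma)$ for every $m$.

The Bellman equation holds at every observed transition, whatever $H$ is. However, weighting the data by $w_\star$ reproduces $d_e$ only up to the factor $d_H/d_b$. The next theorem shows that a small distortion of this kind is harmless. Put

$$
\eta_*=\frac1{12\bar T}.
$$

**Theorem 3.1.** Let Assumption 2.1 hold, let $p\in[3/2,2]$, and let $v:\mathcal X\to[1-\eta_*,1+\eta_*]$ be measurable. For every bounded $f$,

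$$
d_e\big[v\,\mathrm{sgn}(f)|f|^{p-1}(f-\mathcal Lf)\big]\ge\frac{d_e[|f|^p]}{64\bar T^2}.
$$

To measure the distortion, let $\eta_H$ and $A$ be the smallest constants such that, as measures on $\mathcal X$,

$$
d_b-d_H\le\eta_Hd_b,\qquad \sum_{t\ge0}(t+1)\,\mathrm P_{\mu,\pi_b}(x_t\in\cdot)\le A\,d_b .
$$

Thus $A$ bounds the mean age of an episode at a visit to any given pair.

**Theorem 3.2.** We have $H\eta_H\le A\le H/(1-\eta_H)$. Hence $A<\infty$ if and only if $\eta_H<1$ for some $H$, which always holds when $\mathcal X$ is finite. If $A<\infty$, then $\eta_H\le\eta_*$ for all

$$
H\ge H_0:=\lceil eA\rceil\,\lceil\ln(12\bar T)\rceil .
$$

The algorithm uses the following quantities:

$$
\epsilon=\sqrt{D/m},\qquad \psi(t)=t\ln(e+1/t),\qquad\delta=\psi(\epsilon),\qquad\omega(t)=\epsilon\psi(t)+\delta^2 ,
$$

with $\psi(0)=0$. For $j\ge0$, let

$$
\chi_j(y)=\mathrm{sgn}(y)\min\Big\{1,\big(2^{-j}(1+\sqrt{|y|/\epsilon})-1\big)^+\Big\}.
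$$

These functions are odd and nondecreasing, and

$$
\sum_{j\ge0}2^j\chi_j(y)=\mathrm{sgn}(y)\sqrt{|y|/\epsilon}. \tag{3.1}
$$

Let $\mathcal C$ consist of the identity and the functions $\chi_j/(j+1)$. Let $\mathcal V=\{w^+:w\in\mathcal W\}$.

**Step 1: the Q-function.** Test a candidate $q$ against the functions

$$
\mathcal G(q)=\mathcal W\cup\mathcal V\cup(\mathcal V-\mathcal V)\cup\{u\,\chi(q-q'):u\in\mathcal V,\ q'\in\mathcal Q,\ \chi\in\mathcal C\}.
$$

Choose $\hat q\in\mathcal Q$ to minimize, up to an additive error of $1$,

$$
\Gamma(q)=\sup_{g\in\mathcal G(q)}\frac{|\mathsf P_m(g\Delta_q)|}{\omega(\|g\|_m)} .
$$

**Step 2: the weight.** For $u,u'\in\mathcal V$, let $h_{u,u'}=(1-u/u')^+$ on $\{u'>0\}$ and $h_{u,u'}=0$ elsewhere. With $0/0=0$, put

$$
J(u)=\sup_{h\in\{h_{u,u'}:\,u'\in\mathcal V\}}\frac{|\hat L_m(u,h)|}{\|\phi_{u,h}\|_m+|\hat L_m(u,h)|^{1/2}} .
$$

With $\Lambda=200B\bar T^2$, choose $\hat w\in\mathcal V$ to minimize, up to an additive error of $\epsilon$,

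$$
\Psi(u)=J(u)+\sup_{u'\in\mathcal V}\big(\|(u-u')^+\|_m-\Lambda J(u')\big)^+ .
$$

**Step 3: the return.** Output

$$
\hat R=\mu_e[\hat q]+\mathsf P_m(\hat w\Delta_{\hat q}).
$$

**Remark 3.1.** All discriminators are built from $\mathcal W$ and $\mathcal Q$, and all steps use the same data. The statistic $J$ detects weights that are too small. Weights that are too large on states the target never visits can escape it. The second term of $\Psi$ therefore selects an approximately least weight among those with small $J$.

## 4. MSE bound of the estimated return

For $w\in\mathcal V$, define the total masses

$$
\alpha_H(w)=|wd_H-d_e|(\mathcal X),\qquad \beta_H(w)=\big(|wd_H-d_e|-\eta_*d_e\big)^+(\mathcal X),
$$

and let $\sigma_H(w)=\|w\Delta_Q\|$. The quantity $\alpha_H$ combines truncation and misspecification. The smaller quantity $\beta_H$ counts only relative errors beyond $\eta_*$.

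**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and let $H\ge1$.

1. Both $\hat R$ and $\hat R^{\rm MWLA}$ have MSE at most
$$
C\Big(\frac Dm+e^{-2\lambda_0H}\Big)+5\inf_{w\in\mathcal W}\sup_{q\in\mathcal Q}L(w,q)^2 .
$$
2. For every $w\in\mathcal V$,
$$
\big\{\mathrm E(\hat R-R_{\pi_e})^2\big\}^{1/2}\le\frac{\sigma_H(w)}{\sqrt m}+C\Big(\delta+\sqrt{\alpha_H(w)}\Big)\Big(\delta+\sqrt{\beta_H(w)}\Big).
$$
3. If $\beta_H(w)=0$ for some $w\in\mathcal V$, then $\mathrm E(\hat R-R_{\pi_e})^2\le CD/m$.

Part 1 implies (1.1) and removes its logarithms and its summable envelope. Parts 2 and 3 go further, most visibly when the ratio is in the class. In that case put

$$
\sigma^2=d_b\big[w_\star^2\,\mathrm{Var}\{r+Q(s',\pi_e)\mid x\}\big].
$$

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold, and let $w_\star\in\mathcal W$.

1. For every $H$,
$$
\big\{\mathrm E(\hat R-R_{\pi_e})^2\big\}^{1/2}\le\frac\sigma{\sqrt m}+C\Big(\frac{D\ln^2(em/D)}m+e^{-\lambda_0H}\Big).
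$$
2. If $\eta_H\le1/(12\bar T)$, in particular if $H\ge H_0$, then
$$
\mathrm E(\hat R-R_{\pi_e})^2\le\frac{CD}m\qquad\text{and}\qquad\big\{\mathrm E(\hat R-R_{\pi_e})^2\big\}^{1/2}\le\frac\sigma{\sqrt m}+C\delta\big(\delta+e^{-\lambda_0H/2}\big).
$$

The next two theorems show that these bounds are sharp. A *family* is a set of MDPs and behavior policies on common finite spaces, sharing $\mu,\pi_e,\mathcal W,\mathcal Q$. Its *minimax MSE* is the infimum over all estimators of the largest MSE in the family.

**Theorem 4.3.**

1. For each $\lambda_0>0$ there are $B,\bar T,M_0,c>0$ with the following property. For all $H\ge1$ and $m\ge D\ge1$, some family satisfying the hypotheses of Theorem 4.2 has minimax MSE at least
$$
c\Big(\frac1m+\frac{D^2}{m^2}+e^{-2\lambda_0H}\Big).
$$
2. Let $\mathcal X$ be finite, let the hypotheses of Theorem 4.2 hold, and let $\sigma>0$. Consider the kernels $P_\vartheta=(1+\vartheta w_\star\Delta_Q)P$ with $|\vartheta|\le\vartheta_0$, for any sufficiently small $\vartheta_0>0$. For any sequence of truncation levels, their minimax MSE is at least $(\sigma^2-o(1))/m$.

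**Theorem 4.4.** Let $H\ge2$ and $0<\eta\le1$, and suppose that $\kappa:=\eta\bar T/128\ge2$. There is $c=c(H,\eta,\bar T)>0$ such that for every $m$ some family has the following properties.

- Assumptions 2.1 and 2.2 hold with this $\bar T$, with $B=2$, $D=1$, $\lambda_0=1/2$, and with a numerical $M_0$.
- $\mathcal W=\{w_\star\}$, $|\mathcal Q|=2$ and $\eta_H\le\eta$.
- The minimax MSE is at least $c\,m^{-2/\log_2\kappa}$.

**Remark 4.1.** Theorems 4.2 and 4.4 locate a phase transition at $\eta_H\asymp1/\bar T$. Below $1/(12\bar T)$ the MSE is $O(1/m)$. Above $512/\bar T$ the minimax exponent is less than one, and it tends to zero as $\eta\bar T\to\infty$. In particular, it is not enough that the truncated data cover the target policy with a bounded ratio.

**Remark 4.2.** Suppose that $A<\infty$, $w_\star\in\mathcal W$ and $D$ is fixed. The bound (1.1) tends to zero only if $H\to\infty$, and needs $H$ of order $\ln m$ to reach its best rate. By Theorem 4.2, the constant level $H_0$ gives the rate $1/m$. Any $H\ge3\lambda_0^{-1}\ln\ln m$ gives an MSE of at most $(\sigma^2+o(1))/m$.

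**Remark 4.3.** Parts 1 and 3 of Theorem 4.1 hold for every choice of $\hat w\in\mathcal V$. They therefore do not require $B$ or $\bar T$ to be known.

## 5. Connections to related work

The closest work is that of Li, Li and Wu (2023), whose model and error function we use. They ask whether a doubly robust variant of MWLA exists and whether continuous spaces can be treated. Section 4 answers both questions.

For discounted MDPs, the doubly robust form in Step 3 and its efficiency are due to Kallus and Uehara (2022). With independent transitions, Uehara et al. (2021) obtain the rate $D/m$ from realizability of both classes, and first-order efficiency under additional completeness conditions.

Van der Laan and Kallus (2025, 2026) removed completeness in the discounted setting. They estimate the ratio by a Kullback–Leibler recursion, use it to weight fitted Q-evaluation, and derive product-form bounds for the doubly robust estimator. They also show, under an interpolation inequality, that weight errors have a higher-order effect when $Q$ is realizable. The principle that joint realizability lets one recover both functions is theirs. Their main guarantees rest on contraction by the discount factor and on convex classes, and their full-coverage ratio theory assumes a positive ratio. None of these is available here, and our transitions are dependent and truncated. Li and Jiang (2026) give dimension-free, data-dependent bounds for a fixed finite horizon.

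For tabular absorbing MDPs with complete episodes, Yin et al. (2022) prove an upper bound whose leading term is a sum of square roots. They conjecture the sharper expression $\sigma/\sqrt m$ as the statistical limit, which Theorems 4.2 and 4.3 confirm. Cheikhi and Russo (2023) computed the corresponding on-policy asymptotic variance.

That bootstrapping can compensate for a time limit is familiar in practice (Pardo et al., 2018). In a fixed finite MDP it follows from estimating the model, with constants that depend on the state space. We are not aware of an earlier guarantee of this kind for general function classes, or of a threshold at which it fails.

Several tools are borrowed.

- Positivity of the temporal-difference operator under the target distribution goes back to Tsitsiklis and Van Roy (1997). Its Dirichlet-form interpretation appears in Ollivier (2018) and Liu and Olshevsky (2021). Kolter (2011) and Overmars et al. (2025) study other sampling distributions for linear classes. Theorem 3.1 is a perturbed $L^p$ version for absorbing chains.
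- Normalized tests of Bellman residuals, as in Step 1, are used by Zanette and Wainwright (2022). The form of $\Psi$ follows Goldenshluger and Lepski (2011).
- The mixture behind the term $D^2/m^2$ is of the type used by Robins et al. (2009) and Balakrishnan et al. (2023).
- Hiding state types by random labels, as in Theorem 4.4, follows Foster et al. (2022) and Jia et al. (2024).

## 6. Conclusions and discussions

We have determined the minimax MSE in the setting of Li, Li and Wu, up to logarithms in a second-order term. We have also shown that truncation bias can be removed entirely when the hidden fraction of visits is below a threshold of order $1/\bar T$, and that this order cannot be improved.

Several points remain open. The constants $1/12$ and $512$ are not optimized, nor is the exponent in Theorem 4.4. That lower bound uses rewards that are correlated with termination, which our model allows and the original model does not. We assume $Q\in\mathcal Q$ throughout. Finally, the results are statistical: we do not claim that Steps 1 and 2 can be computed efficiently, and we report no experiments.

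## Appendix A. Proof of Theorems in Section 3

### A.1. Proof of Theorem 3.1

For real $y,y'$, put $k=|y|^{p/2}$ and $k'=|y'|^{p/2}$. Then

$$
p\,\mathrm{sgn}(y)|y|^{p-1}(y-y')\ge k^2-k'^2+(p-1)(k-k')^2. \tag{A.1}
$$

To see this, note that replacing $y,y'$ by their absolute values does not increase the left side. For $y=0$ the right side is $(p-2)k'^2\le0$. Otherwise scale to $y=1$. The claim becomes $(2-p)y'^p+2(p-1)y'^{p/2}\ge py'$, which is the weighted arithmetic–geometric mean inequality.

Run $\pi_e$ from $\mu$. Put $k_t=|f(x_t)|^{p/2}$ for $0\le t<T$, and $k_{-1}=k_T=0$. Define

$$
N^2=\mathrm E\sum_{t<T}k_t^2=d_e[|f|^p],\qquad \mathcal E^2=\mathrm E\sum_{t=0}^T(k_t-k_{t-1})^2,\qquad V=\mathrm E\sum_{t=0}^T|k_t^2-k_{t-1}^2| .
$$

All three are finite, and the Cauchy–Schwarz inequality gives $V\le2N\mathcal E$.

The function $\tau(x)=\mathrm E_{x,\pi_e}T$ satisfies $\tau-\mathcal L\tau=1$. Summation by parts gives

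$$
N^2=\mathrm E\sum_{t<T}k_t^2\{\tau(x_t)-\tau(x_{t+1})\}=\mathrm E\sum_{t<T}\tau(x_t)(k_t^2-k_{t-1}^2)\le\bar TV .
$$

Hence $N\le2\bar T\mathcal E$ and $V\le4\bar T\mathcal E^2$.

By (A.1) and $p-1\ge1/2$, the left side of the theorem, multiplied by $p$, is at least

$$
\begin{aligned}
\mathrm E\sum_{t<T}v(x_t)\Big\{k_t^2-k_{t+1}^2+\tfrac12(k_t-k_{t+1})^2\Big\}
&\ge \mathrm Ek_0^2-\eta_*V+\frac{1-\eta_*}2\,\mathrm E\sum_{t<T}(k_t-k_{t+1})^2\\
&\ge\Big(\frac{11}{24}-\frac13\Big)\mathcal E^2\ \ge\ \frac{N^2}{32\bar T^2}.
\end{aligned}
$$

Since $p\le2$, the theorem follows. ∎

### A.2. Proof of Theorem 3.2

Let $\mathcal L_b$ be the substochastic kernel of $(x_t)$ on $\mathcal X$ under $\pi_b$. Then $d_b-d_H=d_b\mathcal L_b^H$. It follows that $\eta_H$ is nonincreasing and that $\eta_{H+H'}\le\eta_H\eta_{H'}$. With $d_0=0$,

$$
\sum_{t\ge0}(t+1)\mathrm P_{\mu,\pi_b}(x_t\in\cdot)=\sum_{k\ge0}(d_b-d_k).
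$$

Therefore $H\eta_H\le A\le\sum_{k\ge0}\eta_k\le H/(1-\eta_H)$. In particular $\eta_{\lceil eA\rceil}\le1/e$, and submultiplicativity gives $\eta_{H_0}\le\eta_*$. On a finite space, $d_H\uparrow d_b$ implies $\eta_H\to0$. ∎

## Appendix B. Proof of Theorems 4.1 and 4.2

We quote three empirical-process inequalities. Let $\mathcal H$ be a class with envelope $F$. Suppose that for every finitely supported probability $\Pi$ and all $0<t\le1$, its $L^2(\Pi)$ covering number at radius $t\|F\|_{L^2(\Pi)}$ is at most $(K_0/t)^V$, where $K_0\ge e$ and $V\ge1$. For i.i.d. $Y_i$, let $G=\sup_{h\in\mathcal H}|m^{-1}\sum_ih(Y_i)-\mathrm Eh(Y_1)|$. Below, $K$ is numerical and $K_k$ depends only on $k$.

- **(E1)** For $k\ge2$, $(\mathrm EG^k)^{1/k}\le K_k\sqrt{V\ln K_0/m}\,(\mathrm EF^k)^{1/k}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).
- **(E2)** If $F\equiv n$ and $\sup_h\mathrm Eh^2\le s^2\le n^2$, then $\mathrm EG\le K(s\sqrt{V\ell/m}+nV\ell/m)$, where $\ell=\ln(K_0n/s)$ (Chernozhukov et al., 2014, Corollary 5.1).
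- **(E3)** Under the conditions of (E2), $G\le2\mathrm EG+K(s\sqrt{y/m}+ny/m)$ with probability at least $1-e^{-y}$ (Bousquet, 2002).

Call a class of functions of a transition *regular* if it is bounded by $C$ and its $L^2$ covering numbers at radius $t\le1$ are at most $(C/t)^{CD}$ under every probability measure. We use the following facts.

- A bounded class of pseudo-dimension at most $D$ is regular (van der Vaart and Wellner, 1996, Theorem 2.6.7).
- Replacing $u(x)$ by $\varphi(x,u(x))$ does not increase the pseudo-dimension if $\varphi(x,\cdot)$ is nondecreasing for all $x$, or nonincreasing for all $x$. Indeed, on finitely many functions a threshold on the new values is a threshold on the old ones.
- Sums, products, positive parts and unions of boundedly many regular classes are regular. By Jensen's inequality, so is the class obtained by passing from $q$ to $q(s',\pi_e)$.

The function $\psi$ is increasing and $\psi(t)/t$ is decreasing. Hence $\psi$ is subadditive, and

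$$
\omega(at)\le a\,\omega(t)\ \ (a\ge1),\qquad \omega(t)\le\delta t+2\delta^2,\qquad \omega(t)\le C\epsilon\ \ (t\le C). \tag{B.1}
$$

### B.1. Decomposition

Put $f=\hat q-Q$. Since $\Delta_{\hat q}=\Delta_Q+f(s',\pi_e)-f(x)$, for every $w\in\mathcal V$ we have

$$
\hat R-R_{\pi_e}=\mu_e[f]+\mathsf P_m(\hat w\Delta_{\hat q})=I_0+I_1+I_2+I_3, \tag{B.2}
$$

where

$$
I_0=\mathsf P_m(w\Delta_Q),\quad I_1=\mathsf P_m\{(\hat w-w)\Delta_{\hat q}\},\quad I_2=(\mathsf P_m-\mathsf P)\phi_{w,f},\quad I_3=L_H(w,f).
$$

The summands of $I_0$ are martingale differences within each episode, so $\mathrm EI_0^2=\sigma_H^2(w)/m$.

### B.2. Evaluation

#### B.2.1. A uniform deviation bound

**Lemma B.1.** For a regular class $\mathcal F$ there is a random variable $Z\ge1$ such that, for all $\phi\in\mathcal F$,

$$
|(\mathsf P_m-\mathsf P)\phi|\le Z\omega(\|\phi\|),\qquad\big|\|\phi\|_m-\|\phi\|\big|\le Z\delta .
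$$

For every $k$, $\mathrm EZ^k\le C_k$, where $C_k$ depends only on $k,B,\bar T,\lambda_0,M_0$.

**Proof.** By (B.1) we may assume $|\phi|\le1$. For an episode, let $l=T\wedge H$ and $F_\phi=\sum_{t<l}\phi(z_t)$. Then

$$
(F_\phi-F_{\phi'})^2\le l\sum_{t<l}(\phi-\phi')^2(z_t).
$$

Given a law $\Pi$ on episodes, apply regularity to the measure on transitions that gives each transition of an episode the weight $l$, after normalization. This shows that $\{F_\phi\}$ satisfies the covering condition above, with envelope $l$, $K_0=C$ and $V=CD$. The same holds for $\{F_\phi1_{\{l\le n\}}\}$ with envelope $n$, and for $\{F_\phi1_{\{l>n\}}\}$ with envelope $l1_{\{l>n\}}$.

Let $t_j=2^{-j}$, and let $j_*$ be the least $j\ge0$ with $t_j\le\epsilon$. Put $\mathcal F_0=\mathcal F$, and $\mathcal F_j=\{\phi:\|\phi\|\le t_j\}$ for $1\le j\le j_*$. Let $G_j=\sup_{\mathcal F_j}|(\mathsf P_m-\mathsf P)\phi|$.

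Fix $k\ge2$. By (E1), the $L^k$ norm of $G_0$ is at most $C_k\epsilon\le C_k\omega(t_0)$. For $j\ge1$, split the episodes at the length $n_j=j\max\{1,2k\ln4/\lambda_0\}$.

*Long episodes.* The exponential moment bounds the $L^k$ norm of $l1_{\{l>n_j\}}$ by $C_k4^{-j}$. By (E1), their contribution to $G_j$ has $L^k$ norm at most $C_k\epsilon4^{-j}\le C_k2^{-j}\omega(t_j)$.

*Short episodes.* Apply (E2) and (E3) with $n=n_j$ and $s^2=n_jt_j^2$, so that $\ell\le C_kj$. For $y\ge1$, with probability at least $1-e^{-jy}$, their contribution is at most

$$
C_ky(\epsilon jt_j+\epsilon^2j^2)\le C_ky\,\omega(t_j).
$$

Here we used $j\le C\ln(e+1/t_j)$ and $j_*\le C\ln(e+1/\epsilon)$.

Summing over $j$ shows that $\max_{j\le j_*}G_j/\omega(t_j)$ has $k$-th moment at most $C_k$. Given $\phi$, take the largest $j\le j_*$ with $\phi\in\mathcal F_j$. Either $\|\phi\|>t_j/2$, or $j=j_*$ and $\omega(t_j)\le2\delta^2$. In both cases $\omega(t_j)\le2\omega(\|\phi\|)$. This proves the first bound.

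Apply the first bound to the regular class $\{\phi^2\}$ to get $|\|\phi\|_m^2-\|\phi\|^2|\le Z(\delta\|\phi\|+2\delta^2)$. If $\|\phi\|\ge\delta$, divide by $\|\phi\|$. Otherwise take square roots. Either way $|\|\phi\|_m-\|\phi\||\le3Z\delta$, and it remains to enlarge $Z$. ∎

Since $\epsilon\psi(\delta)\le\delta^2$, the second bound and subadditivity give

$$
\frac1{2Z}\le\frac{\omega(\|\phi\|_m)}{\omega(\|\phi\|)}\le2Z. \tag{B.3}
$$

From now on, fix $w\in\mathcal V$ and write $\alpha=\alpha_H(w)$ and $\beta=\beta_H(w)$. Let $\mathcal F$ consist of the following functions and their negatives, for $g\in\mathcal G(Q)$, $q\in\mathcal Q$, $u\in\mathcal V$ and $w'\in\mathcal W$:

$$
g,\quad g\Delta_q,\quad \phi_{w',q},\quad\phi_{w,q-Q},\quad (u-w)^+,\quad(w-u)^+,\quad\phi_{u,h_{u,w}},\quad\phi_{w,h_{w,u}} .
$$

This class is regular. Because $w$ and $Q$ are fixed, $h_{u,w}$ and $h_{w,u}$ are pointwise monotone in $u$, and $\chi(Q-q')$ is pointwise monotone in $q'$ for each $\chi$. Moreover, all but at most $1+1/t$ members of $\mathcal C$ are bounded by $t$, so the union over $\mathcal C$ is harmless.

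Take $Z$ from Lemma B.1 for this class. We write $X\lesssim Y$ when $X\le CZ^CY$ for every sample. If $Y$ is deterministic, this implies $(\mathrm EX^2)^{1/2}\le CY$ for $X\ge0$.

#### B.2.2. The error of $\hat q$

**Lemma B.2.** If $g\in\mathcal G(\hat q)$ and $g$ or $-g$ belongs to $\mathcal G(Q)$, then

$$
|\mathsf P_m(g\Delta_{\hat q})|+|d_H[g(f-\mathcal Lf)]|\lesssim\omega(\|g\|).
$$

This applies to all $g\in\mathcal W\cup\mathcal V\cup(\mathcal V-\mathcal V)$, and to $g=w\chi(f)$ with $\chi\in\mathcal C$.

**Proof.** We have $\mathsf P(g\Delta_Q)=0$ and $|\Delta_q|\le3B$. Thus Lemma B.1, (B.1) and (B.3) give $\Gamma(Q)\lesssim1$, and hence $\Gamma(\hat q)\lesssim1$. By (B.3) this bounds the first term. Lemma B.1 and (2.2) then bound the second. For the last assertion, $w\chi(\hat q-Q)=-w\chi(Q-\hat q)$ because $\chi$ is odd. ∎

Take densities with respect to $d_e+d_H$. Let $v$ be $wd_H/d_e$ clipped to $[1-\eta_*,1+\eta_*]$, with $v=1$ where $d_e$ vanishes. Then

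$$
|wd_H-vd_e|(\mathcal X)=\beta,\qquad d_e[(v-1)^2]\le d_e[|v-1|]\le\alpha. \tag{B.4}
$$

**Lemma B.3.** Put $N=d_e[f^2]^{1/2}$. Then $N+\|\phi_{w,f}\|\lesssim\delta+\sqrt\beta$.

**Proof.** By (B.4), (2.1) and Jensen's inequality,

$$
\|wf\|^2+\|\phi_{w,f}\|^2\le C\,d_H[w(f^2+\mathcal L(f^2))]\le C(N^2+\beta).
$$

Theorem 3.1 with $p=2$, followed by (B.4), Lemma B.2 and (B.1), gives

$$
\frac{N^2}{64\bar T^2}\le|d_H[wf(f-\mathcal Lf)]|+C\beta\lesssim\delta(N+\sqrt\beta+\delta)+\beta .
$$

Solving this quadratic inequality proves the lemma. ∎

The next lemma removes the logarithm contained in $\delta$.

**Lemma B.4.** If $\beta=0$, then $|\mu_e[f]|\lesssim\epsilon$.

**Proof.** Now $wd_H=vd_e$. Put $U=\epsilon^{-3/2}d_e[|f|^{3/2}]$. Since $|f|\le2B$, the function $\chi_j(f)$ vanishes unless $2^j<1+\sqrt{2B/\epsilon}$. Theorem 3.1 with $p=3/2$, (3.1) and Lemma B.2 give

$$
\epsilon^{3/2}U\lesssim\sqrt\epsilon\sum_{j:\,2^j<1+\sqrt{2B/\epsilon}}2^j(j+1)\big\{\epsilon\psi(\|w\chi_j(f)\|)+\delta^2\big\}.
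$$

The terms with $\delta^2$ contribute at most $C\epsilon^2\ln^3(e+1/\epsilon)\le C\epsilon^{3/2}$.

For $j\ge1$, $\chi_j(f)\ne0$ implies $\sqrt{|f|/\epsilon}>2^{j-1}$. Markov's inequality gives $d_e[\chi_j(f)^2]\le8^{1-j}U$. Also $d_e[\chi_j(f)^2]\le\bar T$ for all $j\ge0$. Therefore

$$
\|w\chi_j(f)\|^2\le C\min\{1,8^{-j}(1+U)\}.
$$

On bounded intervals $\psi(t)\le Ct^{5/6}$, so $\psi(\|w\chi_j(f)\|)\le C2^{-5j/4}(1+U)^{5/12}$.

The series $\sum_j(j+1)2^{-j/4}$ converges. Hence $U\lesssim(1+U)^{5/12}$, and so $U\lesssim1$. Finally, $\mu_e$ is a probability measure with $\mu_e\le d_e$, so $|\mu_e[f]|\le\epsilon U^{2/3}$. ∎

#### B.2.3. The error of $\hat w$

**Lemma B.5.** $\|\hat w-w\|\lesssim\delta+\sqrt\alpha$.

**Proof.** We first bound $J(w)$. For $h=h_{w,u}$ we have $0\le h\le1$, so (2.3) gives $|L_H(w,h)|\le\alpha$. By Lemma B.1 and (B.1),

$$
|\hat L_m(w,h)|\le Z\delta\|\phi_{w,h}\|_m+\alpha+3Z^2\delta^2 .
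$$

For nonnegative numbers, $x\le ay+b$ implies $x/(y+\sqrt x)\le a+\sqrt b$. Thus

$$
J(w)\le3Z\delta+\sqrt\alpha. \tag{B.5}
$$

Next fix $u\in\mathcal V$, and let $h=h_{u,w}$ and $\phi=\phi_{u,h}$. Then $wh=(w-u)^+$ and $h(u-w)^+=0$. Put

$$
Y=d_H[(u-w)^+\mathcal Lh]\ge0,\qquad S^2=d_e[h^2]+Y+\alpha .
$$

By (2.3) and Theorem 3.1 with $v=1$ and $p=2$,

$$
L_H(u,h)=L_H(w,h)+d_H[wh(h-\mathcal Lh)]+Y\ge\frac{d_e[h^2]}{64\bar T^2}+Y-2\alpha .
$$

Hence $S^2\le64\bar T^2\{L_H(u,h)+3\alpha\}$.

Using $u\le w+(u-w)^+$, $0\le h\le1$ and (2.1), we also have

$$
\|\phi\|^2\le B\,d_H[u(h^2+\mathcal L(h^2))]\le B(2d_e[h^2]+2\alpha+Y)\le2BS^2 .
$$

The definition of $J$ and the inequality $J\sqrt x\le(J^2+x)/2$ give

$$
|\hat L_m(u,h)|\le2J(u)\|\phi\|_m+J(u)^2 .
$$

Put $J'=J(u)+2Z\delta+2\sqrt\alpha$. Lemma B.1 and (B.1) then yield

$$
L_H(u,h)+3\alpha\le2J'\|\phi\|+J'^2 .
$$

So $S^2\le64\bar T^2(2\sqrt{2B}\,J'S+J'^2)$, and therefore $S\le190\sqrt B\,\bar T^2J'$. Since $\|(w-u)^+\|^2=d_H[w^2h^2]\le BS^2$, we obtain, for every $u\in\mathcal V$,

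$$
\|(w-u)^+\|_m\le\Lambda\{J(u)+3Z\delta+2\sqrt\alpha\}. \tag{B.6}
$$

By (B.5) and (B.6), $\Psi(w)\lesssim\delta+\sqrt\alpha$. The same bound then holds for $\Psi(\hat w)$ and for $J(\hat w)\le\Psi(\hat w)$. Now (B.6) bounds $\|(w-\hat w)^+\|_m$, and the definition of $\Psi$ gives

$$
\|(\hat w-w)^+\|_m\le\Psi(\hat w)+\Lambda J(w)\lesssim\delta+\sqrt\alpha .
$$

Lemma B.1 converts these two bounds to population norms. ∎

### B.3. Completion of the proofs

**Proof of Theorem 4.1.** *Part 2.* Lemmas B.2 and B.5 give $|I_1|\lesssim\delta(\delta+\sqrt\alpha)$. Lemmas B.1 and B.3 give $|I_2|\lesssim\delta(\delta+\sqrt\beta)$. By (2.3), (B.4), the Cauchy–Schwarz inequality and $d_e[(\mathcal Lf)^2]\le N^2$,

$$
|I_3|\le|d_e[(1-v)(f-\mathcal Lf)]|+4B\beta\le2\sqrt\alpha\,N+4B\beta\lesssim\sqrt\alpha(\delta+\sqrt\beta),
$$

where the last step uses $\beta\le\alpha$. Apply Minkowski's inequality to (B.2).

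*Part 3.* Lemma B.2 and (B.1) give $|\mathsf P_m(\hat w\Delta_{\hat q})|\lesssim\epsilon$. Combine this with Lemma B.4 in the first equality of (B.2).

*Part 1.* Note that $(d_b-d_H)(\mathcal X)=\mathrm E_{\mu,\pi_b}(T-H)^+\le Ce^{-\lambda_0H}$. For any $w'\in\mathcal W$,

$$
\mu_e[f]=L(w',\hat q)-L(w',Q)+d_H[w'(f-\mathcal Lf)]+(d_b-d_H)[w'(f-\mathcal Lf)].
$$

By Lemma B.2 and (B.2),

$$
|\hat R-R_{\pi_e}|\le2\inf_{w'}\sup_q|L(w',q)|+CZ^C\epsilon+Ce^{-\lambda_0H}. \tag{B.7}
$$

For MWLA, use the identity

$$
\hat R^{\rm MWLA}-R_{\pi_e}=\mathsf P_m(\tilde w\Delta_Q)-\hat L_m(\tilde w,Q).
$$

The first term is $\lesssim\epsilon$ in absolute value. The second is at most $\inf_{w'}\sup_q|\hat L_m(w',q)|$ in absolute value, and $\sup_{w',q}|\hat L_m-L|\le CZ\epsilon+Ce^{-\lambda_0H}$. So (B.7) holds for MWLA too. Finish with $(2a+b)^2\le5a^2+5b^2$. ∎

**Proof of Theorem 4.2.** Take $w=w_\star^+$, which equals $w_\star$ almost everywhere. Then $\sigma_H(w)\le\sigma$ and

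$$
0\le d_e-wd_H=w(d_b-d_H)\le\eta_Hd_e .
$$

Thus $\beta\le\alpha\le Ce^{-\lambda_0H}$, and $\beta=0$ when $\eta_H\le\eta_*$. Apply Theorems 4.1 and 3.2, with $\delta^2\le C(D/m)\ln^2(em/D)$. ∎

## Appendix C. Proof of Theorems 4.3 and 4.4

We use Le Cam's method. Suppose the return is constant on the support of each of two priors, and the two values differ by $\Delta$. If the two mixture laws of the data are within total variation distance $1/2$, the minimax MSE is at least $\Delta^2/8$. A $\chi^2$ divergence of at most $1$ is sufficient.

### C.1. Proof of Theorem 4.3

*Part 1.* It suffices to give one family for each of the three terms. In each, $\mathcal W$ and $\mathcal Q$ consist of the ratios and Q-functions that occur.

*The term $1/m$.* Take one state, one action, $T=1$ and rewards $\pm1$ with mean $0$ or $1/(2\sqrt m)$. The $\chi^2$ divergence is at most $e^{1/4}-1$.

*The term $D^2/m^2$.* Let $T=1$ and $n=2^D-1$, and let the state $s=(s^{(1)},\dots,s^{(n)})$ be uniform on $\{\pm1\}^n$. The target plays action $1$, which pays $\pm1$. Action $0$ pays $0$.

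Under the null, $\pi_b(1\mid s)=1/2$ and the mean reward is zero. Put $b^2=D/(8m)$. Under alternative $j\le n$, let $\pi_b(1\mid s)=(1+bs^{(j)})/2$, and let action $1$ have mean reward $bs^{(j)}/(1+bs^{(j)})$. Each class has at most $2^D$ elements and is bounded by $4$. Every alternative has return $-b^2/(1-b^2)$.

The likelihood ratio of one episode is $1+bs^{(j)}Y$, where $Y=1+r$ after action $1$ and $Y=-1$ after action $0$. Under the null, $Y$ is independent of $s$ and $\mathrm EY^2=3/2$. The uniform mixture of the alternatives therefore has

$$
\chi^2=\frac{(1+3b^2/2)^m-1}n\le\frac{e^{3D/16}-1}{2^D-1}\le1 .
$$

*The term $e^{-2\lambda_0H}$.* Take one action and states $0,\dots,H$, starting at $0$. The chain moves from $0$ to $1$ with probability $e^{-\lambda_0(H+1)/2}$, and from $t$ to $t+1$, for $1\le t<H$, with probability $e^{-\lambda_0/2}$. Otherwise it is absorbed. Only state $H$ pays a reward, which is $+1$ in one MDP and $-1$ in the other.

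We have $\mathrm P(T>t)=e^{-\lambda_0(H+t)/2}$ for $1\le t\le H$. So Assumption 2.1 holds with $\bar T=(1-e^{-\lambda_0/2})^{-1}$ and $M_0=e^{\lambda_0}(1+\bar T)$. The data have the same law in both MDPs, and the returns are $\pm e^{-\lambda_0H}$.

*Part 2.* For small $\vartheta$, $P_\vartheta$ is a kernel with the same null sets as $P$. The occupancy measures $d_{e,\vartheta}$ and $d_{b,\vartheta}$ are smooth in $\vartheta$. Telescoping gives

$$
R_{\pi_e}(\vartheta)-R_{\pi_e}(0)=\vartheta\,d_{e,\vartheta}\big[w_\star\mathrm E(\Delta_Q^2\mid x)\big],
$$

so $R_{\pi_e}'(0)=\sigma^2$.

The score of a truncated episode is a sum of martingale differences. Whatever $H$ is, its Fisher information is therefore at most

$$
d_{b,\vartheta}\Big[\mathrm E\Big(\frac{w_\star^2\Delta_Q^2}{1+\vartheta w_\star\Delta_Q}\,\Big|\,x\Big)\Big],
$$

which tends to $\sigma^2$ as $\vartheta\to0$.

Let a smooth prior with Fisher information $\mathcal I_0$ be supported near zero. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $\overline{R'}^{\,2}/(m\overline{\mathcal I}+\mathcal I_0)$. Here the bars denote prior means of $R'_{\pi_e}$ and of the episode information. Let $m\to\infty$, and then shrink the support. ∎

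### C.2. Proof of Theorem 4.4

We build states with a visible height and a hidden type. Truncation removes slightly more visits to descending types than to ascending ones. In the data, the height then has no drift, although the target policy drives it to zero within time $\bar T$.

Put

$$
a=\frac\eta2,\qquad n=\Big\lfloor\frac{\bar T}4\Big\rfloor-1,\qquad\gamma=1-\frac a{8n},\qquad I=\lceil\log_\kappa(4m)\rceil .
$$

Then $n\ge\bar T/8$, so $\kappa\le an/8$. The actions are $0$ and $1$, and the target always plays $1$. All probability not assigned below goes to $\xi$.

**Step 1: types.** A *ladder type* is $\theta=(i,k,t)$ with $0\le i\le I$, $k\in\{2,4,\dots,2n\}$ and $1\le t\le2k-1$. Its height, mass and visibility are

$$
y(\theta)=2^i\min\{t,2k-t\},\qquad N(\theta)=\frac{\kappa^{-i}\gamma^{t-1}}n,\qquad v(\theta)=\begin{cases}1,&t\le k,\\1-a,&t>k.\end{cases}
$$

Under action $1$ it moves to $(i,k,t+1)$ with probability $\gamma$, unless $t=2k-1$. Let $b(\theta)$ be the expected change of height, with $\xi$ at height $0$. Then $|b(\theta)|\le y(\theta)\le2^{I+1}n$, and the total mass is at most $8n$.

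Call $v(\theta)N(\theta)b(\theta)$ the *flux* of $\theta$. For $1\le j<k$, the pair of types $(i,k,j)$ and $(i,k,2k-j)$ lies at height $2^ij$. Since $2n(1-\gamma)=a/4$, its total flux is at least

$$
\frac{\kappa^{-i}2^i}n\gamma^{j-1}\Big\{1-\frac a4-(1-a)\Big(1+\frac a4\Big)\Big\}\ge\frac{\kappa^{-i}2^i}n\cdot\frac a4 .
$$

The *summit* $(i,k,k)$ has flux at least $-2\kappa^{-i}2^i/n$.

For $i<I$, this summit has the same height as the pairs with indices $(i+1,k')$ and $j=k/2$, for all $k'>k/2$. There are at least $n/2$ such pairs. Their total flux is at least

$$
\frac{\kappa^{-i-1}2^ia}4\ge\frac{2\kappa^{-i}2^i}n .
$$

Different summits use different pairs. So at each height $y$, the total flux $\Sigma(y)$ of the ladder types, excluding summits with $i=I$, is nonnegative.

At each occurring height $y$, add a *filler type* with $N=\Sigma(y)/y$ and $v=1$. It is absorbed at once, so $b=-y$. Its mass is at most the ladder mass at that height. The total mass is now at most $16n$, and

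$$
\sum_{\theta:\,y(\theta)=y}v(\theta)N(\theta)b(\theta)=0\quad\text{for every }y,\ \text{if the summits with }i=I\text{ are omitted.} \tag{C.1}
$$

The omitted summits have total mass at most $\kappa^{-I}\le1/(4m)$.

Add an entry state $o$ with $v(o)=1$. Under action $1$ it moves to each type $(i,k,1)$ and to each filler with probability $N(\theta)/(16n)$. The target's occupancy from $o$ is $\nu(o)=1$ and $\nu(\theta)=N(\theta)/(16n)$, with total mass at most $2$. At $o$ and at all types, action $0$ absorbs and the behavior plays action $1$ with probability $a$.

**Step 2: the start of an episode.** Episodes start at $c_0$ and move along $c_0,\dots,c_{H-2}$, surviving each step with probability $1/2$ under either action. There is also a waiting state $o'$. The behavior is uniform at all of these states. With $\theta$ ranging over the types and $o$, the remaining transitions are as follows.

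- From $c_{H-2}$, action $1$ leads to $o$ with probability $a/4$.
- From $c_{H-2}$, action $0$ leads to $\theta$ with probability $\frac14(1-a)v(\theta)\nu(\theta)$, and to $o'$ with probability $1/2$.
- From $o'$, either action leads to $\theta$ with probability $\frac12(1-a)(1-v(\theta))\nu(\theta)$.

Condition on reaching $c_{H-2}$. The behavior's inflow into the types and $o$ is $\frac18(1-a)\nu+\frac a81_o$. Let $P_1$ be their transition matrix under action $1$, so that $\nu=1_o+\nu P_1$. The behavior's occupancy $d$ is the unique solution of $d=\text{inflow}+a\,dP_1$, namely $d=\nu/8$. The target's occupancy is $a\nu/4$. Hence $w_\star$ equals $2$ at action $1$ in every state other than $o'$, and equals $0$ elsewhere.

The behavior's mass at $\theta$ at time $H-1$ is at least

$$
\tfrac18(1-a)v(\theta)\nu(\theta)\ge(1-\eta)\,d(\theta).
$$

The states $c_t$ and $o'$ are visited only before time $H$. Thus $\eta_H\le\eta$.

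From any state, the expected absorption time is at most $4n+3\le\bar T$. Under the behavior, $\mathrm P(T>t)\le2^{2-t}$. So Assumption 2.1 holds as stated.

**Step 3: rewards.** At a ladder or filler type, action $1$ absorbs with probability at least $1-\gamma$. Let it absorb with reward $\pm1$ with probabilities $\{1-\gamma\pm\rho(\theta)\}/2$. All other rewards are zero.

Under hypothesis 0, let $\rho=0$, so that $Q=0$. Under hypothesis 1, let

$$
\rho(\theta)=-\zeta b(\theta),\qquad\zeta=\frac{1-\gamma}{2^{I+1}n}.
$$

Then $|\rho|\le1-\gamma$, and the Bellman equation gives $Q(\theta,1)=\zeta y(\theta)$. So $Q$ depends on a type only through its height, and $|Q|\le1$. Counting only the types with $i=0$, the two returns differ by at least

$$
2^{2-H}\cdot\frac a4\cdot\frac\zeta{16n}\ge c\,m^{-1/\log_2\kappa}. \tag{C.2}
$$

**Step 4: indistinguishability.** Call a truncated episode *reduced* if each type in it is replaced by its height. Types appear only at times $H-1$ and $H$. The two hypotheses can therefore differ only on outcomes with reward $\pm1$ at a height $y$ at time $H-1$.

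The difference in probability for such an outcome is

$$
\pm\,2^{2-H}\,\frac{a(1-a)}{16}\sum_{\theta:\,y(\theta)=y}v(\theta)\nu(\theta)\rho(\theta).
$$

By (C.1), only the summits with $i=I$ contribute. One reduced episode thus has total variation distance at most $1/(4m)$ between the hypotheses. The reduced samples have distance at most $1/4$.

Finally, replace every ladder and filler type by $M=16m^2$ copies, each transition into a type choosing a copy uniformly. Name each copy by its height and a serial number, with the numbers assigned by a uniformly random permutation within each height. This defines a prior under each hypothesis. The objects $\mu,\pi_e,\pi_b,w_\star$ and the two Q-functions do not depend on the permutations. So the family has $|\mathcal W|=1$ and $|\mathcal Q|=2$.

The sample contains at most $2m$ visits to copies. Some copy is repeated with probability at most $2m^2/M=1/8$. If none is repeated, the serial numbers are a uniform choice of distinct numbers at the given heights, independent of the types. Under each hypothesis, the mixture law is therefore within $1/8$ of the law of the reduced sample with such numbers attached.

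The two mixtures are within total variation distance $1/4+1/8+1/8=1/2$. Le Cam's bound and (C.2) complete the proof. ∎
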